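# A Sharp Dimension Threshold for the Sparse Representation of Multivariate Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The masses that the angular measure puts on the faces of the positive orthant tell which components of a random vector can be large together. Goix, Sabourin and Clémençon estimate them with the DAMEX algorithm. They bound its error by a term polynomial in the dimension $d$, plus a bias term. We show that, under the usual second order condition with exponent $\rho$, this bias hides a curse of dimensionality that no estimator avoids. The masses can be estimated uniformly consistently from $n$ observations if and only if $d=o(\log^2 n)$. For $\log n\ll d\ll\log^2n$ the minimax risk is
$$\exp\Big\{-\Big(\frac{2\rho^2}{\pi^2}+o(1)\Big)\frac{\log^2 n}{d}\Big\},$$
and DAMEX attains it, constant included. When the charged faces have at most $s$ coordinates, $s$ takes the place of $d$. Beyond the threshold, sparsity itself cannot be tested. The proofs rest on the sharp asymptotics of approximate inclusion–exclusion with bounded coefficients.

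*Keywords:* Multivariate Extremes, Minimax Lower Bounds, Inclusion–Exclusion, Anomaly Detection

## 1. Introduction

### 1.1. Context: groups of concomitant extremes in large dimension

Multivariate Extreme Value Theory (EVT) describes the joint tail of a random vector through its angular measure $\Phi$ or, equivalently, its stable tail dependence function (STDF). In large dimension a coarser summary is needed. Goix, Sabourin and Clémençon (2017), hereafter GSC, proposed the vector $\mathcal M=(\mathcal M(\alpha))_\alpha$. Here $\mathcal M(\alpha)$ is the $\Phi$-mass of the directions whose nonzero coordinates are exactly those in $\alpha$. Their Theorem 1 states that the DAMEX estimator, with $k$ upper order statistics and tolerance $\epsilon$, satisfies with probability $1-\delta$
$$\|\widehat{\mathcal M}-\mathcal M\|_\infty\le Cd\Big(\sqrt{\frac{1}{\epsilon k}\log\frac d\delta}+Md\epsilon\Big)+\text{bias},\tag{1.1}$$
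where $M$ bounds the angular densities. The bias is a supremum over rectangles. GSC leave its control by a second order assumption to future work.

The usual second order assumption is a polynomial rate of convergence to the STDF, see Drees and Huang (1998) and Einmahl et al. (2012). Under it, the STDF can be learned in dimension as large as a power of $n$ (Goix et al., 2015). It controls the bias in (1.1) too, by inclusion–exclusion, but at the price of a factor $2^d$. Two questions follow.

**1-** In which dimensions can $\mathcal M$ be learned under this assumption?

**2-** Can another estimator reach larger dimensions than DAMEX?

Other methods for finding the charged faces are due to Chiapino et al. (2019), Simpson et al. (2020) and Meyer and Wintenberger (2021). Butsch and Fasen-Hartmann (2026) let $d$ grow while the charged faces stay fixed. Non-asymptotic results exist for the angular measure away from the boundary faces (Clémençon et al., 2023) and for the STDF in high dimension (Bücher et al., 2026). Minimax lower bounds are known in fixed dimension for the STDF (Drees and Huang, 1998) and for linear factor models (Zhang et al., 2023). To our knowledge, neither question has been answered.

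**Main contributions.** Theorem 1 shows that the threshold is $d\asymp\log^2n$. Bringing the error below a small constant thus takes $e^{\Theta(\sqrt d)}$ observations. For $\log n\ll d\ll\log^2n$, the theorem gives the exact logarithmic asymptotics of the minimax risk and shows that DAMEX is optimal on that scale. It follows that the constant in front of any polynomial rate must be exponential in $d$ (Corollary 2).

The square root comes from approximate inclusion–exclusion, introduced by Linial and Nisan (1990) and refined by Kahn et al. (1996), Buhrman et al. (1999) and Bogdanov et al. (2019). These works restrict the degree of the formula, whereas we restrict the sum of its absolute coefficients. Orders of magnitude for that version are known, see Razborov (2003) and Huang and Viola (2022). The sharp constant $2/\pi^2$ (Corollary 1) appears to be new.

Several devices are borrowed. Modifying a law far in its tail is the method of Hall and Welsh (1984). Models indexed by subsets go back to Tawn (1990) and Schlather and Tawn (2002). Truncating a concentrated spectral expansion is as in Sachdeva and Vishnoi (2014). Handling bounded coefficients through analytic functions on the disc is as in Borwein et al. (1999) and Polyanskiy et al. (2017).

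### 1.2. Application to Anomaly Detection

DAMEX uses the faces of large estimated mass as a profile of normal behaviour, and flags the extremes that fall elsewhere. When $d\gg\log^2n$, we construct two laws that no test can distinguish. One has almost all its angular mass on a single face. Under the other, any polynomial number of faces carries a vanishing mass. A sparse profile therefore cannot come with a uniform guarantee on false alarms.

Section 2 sets the framework. Section 3 gives the bounds and the main theorem, and Section 4 treats anomaly detection. The longer proofs are in the Appendix.

## 2. Multivariate EVT Framework and Problem Statement

### 2.1. Notations

We write $[d]=\{1,\dots,d\}$, and $a\ll b$ for $a=o(b)$. The total variation distance is $\mathrm{TV}$. A *mass vector* $h$ is a real vector indexed by the nonempty subsets $S$ of a finite set. For a function $q$ on subsets, put
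$$\langle h,q\rangle=\sum_{S\neq\emptyset}h(S)q(S),\qquad \|h\|_*=\max_\beta\Big|\sum_{S:\,S\cap\beta\ne\emptyset}h(S)\Big| .$$
The sums in $\|h\|_*$ are the *hitting sums* of $h$.

### 2.2. Background on multivariate Extreme Value Theory

Let $\mathbf X=(X^1,\dots,X^d)$ have continuous margins $F_j$. Set $U^j=1-F_j(X^j)$, $V^j=1/U^j$ and
$$\tilde F(\mathbf x)=\mathbb P(\exists j:\ U^j\le x_j),\qquad \mathbf x\in[0,1]^d .$$
We assume that the STDF $l(\mathbf x)=\lim_{t\to0}t^{-1}\tilde F(t\mathbf x)$ exists. Then $l(\mathbf x)=\mu\{\mathbf v:\max_jx_jv_j\ge1\}$ for a unique measure $\mu$ on $\mathbb R_+^d\setminus\{\mathbf 0\}$, the exponent measure. The angular measure is
$$\Phi(A)=\mu\{\|\mathbf v\|_\infty\ge1,\ \mathbf v/\|\mathbf v\|_\infty\in A\}.$$
The standardization gives $\mu\{v_j\ge y\}=1/y$ and $\int\theta_j\,\Phi(\mathrm d\boldsymbol\theta)=1$ for every $j$.

### 2.3. Statement of the Statistical Problem

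For $\emptyset\ne\alpha\subset[d]$, let $\Omega_\alpha$ be the set of $\boldsymbol\theta\ge0$ with $\|\boldsymbol\theta\|_\infty=1$ and support $\alpha$. Up to null sets, it is a union of $|\alpha|$ unit cubes of dimension $|\alpha|-1$. The target is $\mathcal M(\alpha)=\Phi(\Omega_\alpha)$, and the data are independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$.

For $0<\epsilon<1$, define
$$R_\alpha^\epsilon=\{\mathbf v\ge0:\ \|\mathbf v\|_\infty\ge1,\ v_j>\epsilon\ (j\in\alpha),\ v_j\le\epsilon\ (j\notin\alpha)\}.$$
Let $\widehat V_i^j=n/r$ when $X_i^j$ is the $r$-th largest of $X_1^j,\dots,X_n^j$. The DAMEX estimator is
$$\widehat{\mathcal M}(\alpha)=\frac1k\sum_{i=1}^n\mathbf 1\Big\{\frac kn\widehat{\mathbf V}_i\in R_\alpha^\epsilon\Big\}.$$

### 2.4. Regularity Assumptions

**Assumption 1.** The margins are continuous. For $|\alpha|\ge2$, $\Phi$ has a Lebesgue density on $\Omega_\alpha$ bounded by $M_\alpha$, and $\sum_{|\alpha|\ge2}M_\alpha<M$.

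This collects Assumptions 1–3 of GSC.

**Assumption 2.** $\mathcal M(\alpha)=0$ whenever $|\alpha|>s$.

This is the low dimensionality that GSC expect in practice. It is void for $s=d$.

**Assumption 3** (Second order condition). $|\tilde F(\mathbf x)-l(\mathbf x)|\le B\|\mathbf x\|_\infty^{1+\rho}$ for all $\mathbf x\in[0,1]^d$.

Equivalently, $|t^{-1}\tilde F(t\mathbf x)-l(\mathbf x)|\le Bt^\rho$ for $0<t\le1$ and $\mathbf x\in[0,1]^d$. Since $l(1,\dots,1)\ge d/s$, the constant $B$ must be allowed to grow with $d/s$.

Let $\mathcal P(d,s,M,B,\rho)$ be the class of laws satisfying the three assumptions. The minimax risk is
$$\mathcal R_n=\inf_{\widetilde{\mathcal M}}\ \sup_{P\in\mathcal P(d,s,M,B,\rho)}\mathbb E_P\|\widetilde{\mathcal M}-\mathcal M\|_\infty,$$
where the infimum is over all estimators.

## 3. Minimax estimation of the faces' mass: preliminary results and main theorem

Assumption 3 controls hitting sums of mass vectors, while we need their individual entries. We first determine how much the former say about the latter. We then turn the answer into a lower bound and an upper bound.

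### 3.1. Preliminaries: inclusion–exclusion with bounded coefficients

A function on the subsets of $[s]$ has a unique expansion $q(S)=\sum_\beta c_\beta\mathbf 1\{S\cap\beta=\emptyset\}$. Its *weight* is $\|q\|=\sum_\beta|c_\beta|$, and $\|qq'\|\le\|q\|\,\|q'\|$. The indicator of $\{S=[s]\}$ has weight $2^s$. Define
$$\mathcal E(s,L)=\min_{\|q\|\le e^L}\ \max_{S\subset[s]}\big|q(S)-\mathbf 1\{S=[s]\}\big| .$$
The restriction $S\mapsto q(S\cup\{s\})$ does not increase the weight, so $\mathcal E$ is nondecreasing in $s$. The next two propositions are proved in the Appendix.

**Proposition 1.** *Let $s\to\infty$ and $\sqrt s\le L\ll s$. For large $s$ there is a permutation invariant mass vector $h$ on $[s]$ such that*
$$\|h\|_1\le1,\qquad\sum_{S\ni j}h(S)=0\ \ (j\in[s]),\qquad\|h\|_*\le e^{-L},$$
$$h([s])\ge\exp\Big\{-\Big(\frac2{\pi^2}+o(1)\Big)\frac{L^2}s-O\Big(\frac L{\sqrt s}\Big)\Big\}.$$

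**Proposition 2.** *If $\sqrt s\ll L\ll s$, then $\mathcal E(s,L)\le\exp\{-(2/\pi^2+o(1))L^2/s\}$.*

**Corollary 1.** *If $\sqrt s\ll L\ll s$, then $\log\mathcal E(s,L)\sim-2L^2/(\pi^2s)$.*

*Proof.* The quantity $\langle h,\mathbf 1\{\cdot\cap\beta=\emptyset\}\rangle$ is a difference of two hitting sums, so $|\langle h,q\rangle|\le2\|h\|_*\|q\|$. Take $h$ from Proposition 1, with $L+L^2/s$ in place of $L$. Then $h([s])\le\mathcal E(s,L)+2e^{-L^2/s}$, which gives the bound matching Proposition 2. ∎

### 3.2. Bounding the distance between two spliced laws

**Lemma 1.** *Let $m_+,m_-$ be nonnegative mass vectors on $[d]$ with total mass at most $a$ and $\sum_{S\ni j}m_\pm(S)=2$ for all $j$. Suppose $\|m_+-m_-\|_*\le r_0^\rho$ for some $r_0>0$. Then there are laws $P_\pm$ with standard Pareto margins such that:*

*(a) $\mathcal M_\pm(S)=m_\pm(S)|S|/(|S|+1)$, and the angular density on $\Omega_S$ is the constant $m_\pm(S)/(|S|+1)$;*

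*(b) Assumption 3 holds with $B=a^{1+\rho}$;*

*(c) $\mathrm{TV}(P_+,P_-)\le r_0\|m_+-m_-\|_1$.*

*Proof.* Put the missing mass on $\emptyset$, so that $m_\pm/a$ are probability distributions. To define $P_-$, let $m_r=m_-$ for all $r$. To define $P_+$, let $m_r=m_+$ for $r\le r_0$ and $m_r=m_-$ for $r>r_0$.

Draw $Y$ uniformly on $[0,1/a]$, then $S$ from $m_Y/a$. Independently, draw $W_1,\dots,W_d$ i.i.d. uniform on $[0,1]$. Set $U^j=Y/W_j$ if $j\in S$ and $Y/W_j\le1/a$. Otherwise draw $U^j$ independently and uniformly on $(1/a,1]$. Let $X^j=1/U^j$. For $x\le1/a$,
$$\mathbb P(U^j\le x)=\int_0^x2(1-r/x)\,\mathrm dr=x,$$
so each $U^j$ is uniform.

For $\|\mathbf x\|_\infty\le1/a$, put $\beta_r=\{j:x_jW_j\ge r\}$. Then
$$\tilde F(\mathbf x)=\mathbb E\int_0^{\|\mathbf x\|_\infty}\sum_{S:\,S\cap\beta_r\ne\emptyset}m_r(S)\,\mathrm dr.\tag{3.1}$$
Let $l_\pm(\mathbf x)$ be the right-hand side with $m_r$ replaced by $m_\pm$. It is homogeneous and equals $\tilde F$ near the origin, so it is the STDF of $P_\pm$. Its exponent measure is the image of $\mathrm dr\otimes m_\pm\otimes\mathrm d\mathbf W$ under $\mathbf v=(W_j\mathbf 1\{j\in S\}/r)_j$.

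The variable $\max_{j\in S}W_j$ has mean $|S|/(|S|+1)$. Dividing $(W_j)_{j\in S}$ by it gives a uniform point of $\Omega_S$, independent of the maximum. This proves (a).

Suppose $\|\mathbf x\|_\infty\le1/a$. By (3.1), $\tilde F=l$ except possibly under $P_+$ when $\|\mathbf x\|_\infty>r_0$. In that case $|\tilde F-l|\le r_0^\rho\|\mathbf x\|_\infty\le\|\mathbf x\|_\infty^{1+\rho}$. If $\|\mathbf x\|_\infty>1/a$, both $\tilde F$ and $l$ lie between $0$ and $a\|\mathbf x\|_\infty\le(a\|\mathbf x\|_\infty)^{1+\rho}$. This proves (b).

The two constructions differ only when $Y\le r_0$, which has probability at most $ar_0$. The two conditional laws of $S$ are then at distance at most $\|m_+-m_-\|_1/a$. This proves (c). ∎

### 3.3. Bounding $|\widehat{\mathcal M}(\alpha)-\mathcal M(\alpha)|$ uniformly over $\alpha$

Let $P\in\mathcal P(d,s,M,B,\rho)$, let $0<\epsilon<1$, and let $k\le\epsilon n$ be a positive integer. Put
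$$N(\alpha)=\frac nk\,\mathbb P\Big(\frac kn\mathbf V\in R^\epsilon_\alpha\Big),\qquad N^*(\alpha)=\mu(R_\alpha^\epsilon),\qquad\eta=2B\Big(\frac kn\Big)^\rho\epsilon^{-1-\rho}.$$
The next two lemmas are proved in the Appendix. Parts (a) and (b) of the first are versions of bounds of GSC.

**Lemma 2.** *(a) $\mathbb E\|\widehat{\mathcal M}-N\|_\infty\le4d/\sqrt{\epsilon k}$.*

*(b) $\|N^*-\mathcal M\|_1\le2Ms^2\epsilon$, and $N^*(\alpha)=0$ for $|\alpha|>s$.*

*(c) $|\langle N-N^*,q\rangle|\le\eta\|q\|$ for every $q$.*

**Lemma 3.** *Let $\gamma\subset\alpha$ with $|\gamma|=\min(|\alpha|,s+1)$, and let $u(S)=\mathbf 1\{S\subset\alpha\}\,|S\cap\gamma|/|\gamma|$. Then $\|u\|\le2$ and $\langle\mathcal M,u\rangle\le4+3M$.*

The total mass of $\Phi$ can be as large as $d$. Lemma 3 keeps it from multiplying the approximation error, which is needed to locate the threshold exactly.

**Proposition 3.** *For every $L\ge0$,*
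$$\mathbb E\|\widehat{\mathcal M}-\mathcal M\|_\infty\le\frac{4d}{\sqrt{\epsilon k}}+6Ms^2\epsilon+4\eta e^L+(8+6M)\,\mathcal E(s+1,L).$$

*Proof.* Fix $\alpha$, take $\gamma$ and $u$ as in Lemma 3, and let $I(S)=\mathbf 1\{\gamma\subset S\subset\alpha\}$. If $|\alpha|\le s+1$, then $I$ is the indicator of $\alpha$. Otherwise $\langle N^*,I\rangle=N^*(\alpha)=0$ and $0\le N(\alpha)\le\langle N,I\rangle$. In both cases,
$$|N(\alpha)-N^*(\alpha)|\le|\langle N-N^*,I\rangle|.$$
Write $\delta=\mathcal E(s+1,L)\le1$. Choose $q$ of weight at most $e^L$ within $\delta$ of $\mathbf 1\{\gamma\subset S\}$. Then $|I-uq|\le\delta u$. Since $N$ and $N^*$ are nonnegative, Lemma 2(c) gives
$$|\langle N-N^*,I\rangle|\le2\eta e^L+\delta\langle N+N^*,u\rangle\le4\eta e^L+2\delta\langle N^*,u\rangle.$$
By Lemmas 2(b) and 3, $\langle N^*,u\rangle\le4+3M+2Ms^2\epsilon$. Adding the bounds of Lemma 2(a) and (b) concludes. ∎

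### 3.4. Main result

**Theorem 1.** *Fix $\rho>0$ and $M\ge2$. Let $n\to\infty$, with $1\le s\le d$ and $B$ depending on $n$ and satisfying*
$$\big(2(d-s)+4\big)^{1+\rho}\le B\le n^{\rho/2}d^{-2\rho}.\tag{3.2}$$

*(i) $\mathcal R_n\to0$ if and only if $s=o(\log^2n)$.*

*(ii) If $\log n\ll s\ll\log^2n$ and $\log B=o(\log n)$, then*
$$\log\mathcal R_n\sim-\frac{2\rho^2}{\pi^2}\,\frac{\log^2n}{s}.$$

*The upper bounds are attained by DAMEX, with a choice of $(k,\epsilon)$ that does not depend on $\rho$, $B$ or $M$. The lower bounds need only the left inequality in (3.2). They hold with known margins, constant angular densities, and for the mass of one prescribed face.*

For $s=d$ one may take $M=2$ and $B=4^{1+\rho}$, so that no constant in the assumptions depends on the dimension. In terms of sample size, an accuracy $\delta$ with $1\ll\log(1/\delta)\ll d$ is then reached at
$$\log n\sim\frac\pi\rho\sqrt{\frac{d\log(1/\delta)}2}.$$

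*Proof of the lower bounds.* Suppose $s\gg\log n$. Let
$$r_0=\frac1{n\log n},\qquad L=\max\{\sqrt s,\ \rho\log(1/r_0)\}.$$
Take $h$ from Proposition 1, with positive and negative parts $h_\pm$. The number $c=2-\sum_{S\ni j}h_\pm(S)$ lies in $[1,2]$ and depends neither on $j\in[s]$ nor on the sign.

Define $m_\pm$ by adding to $h_\pm$ the mass $c/(s-1)$ on each subset of $[s]$ of size $s-1$, and the mass $2$ on each singleton outside $[s]$. Then $\sum_{S\ni j}m_\pm(S)=2$ for all $j\in[d]$, and $m_+-m_-=h$. The subsets of $[s]$ carry a total mass of at most $1+2s/(s-1)\le4$.

Apply Lemma 1 with $a=2(d-s)+4$. Both laws belong to the class, because $\sum M_\alpha\le4/3$. Moreover,
$$\mathcal M_-([s])=0,\qquad\mathcal M_+([s])=\frac s{s+1}h([s]),\qquad\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\frac1{\log n}.$$
Le Cam's two-point inequality gives $\mathcal R_n\ge(\tfrac12-o(1))\,h([s])$.

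In case (ii), $L\sim\rho\log n$ and $L/\sqrt s=o(L^2/s)$, which gives the stated lower bound. If $s/\log^2n$ stays away from $0$ along a subsequence, then $L=O(\sqrt s)$ there, and $\mathcal R_n$ stays away from $0$.

*Proof of the upper bounds.* Suppose $s\ll\log^2n$. Choose integers $\bar s>s$ with $\log n\ll\bar s\ll\log^2n$, taking $\bar s=s+1$ in case (ii). Set
$$\epsilon=\exp\{-(\log n)^{3/2}\,\bar s^{-1/2}\},\qquad k=\lceil d^2\epsilon^{-3}\rceil,\qquad L=\log(\epsilon/\eta).$$
Then $\epsilon=n^{-o(1)}$, and $k\le\epsilon n$ for large $n$ by (3.2).

The first three terms in Proposition 3 are $O(s^2\epsilon)$. They are smaller than $\exp(-C\log^2n/\bar s)$ for every fixed $C$, since $\log(1/\epsilon)\gg\log s+\log^2n/\bar s$. Next,
$$L=\rho\log n-\log(Bd^{2\rho})+o(\log n)$$
is of order $\log n$ by (3.2). Proposition 2 gives
$$\mathcal E(s+1,L)\le\mathcal E(\bar s,L)\le\exp\{-(2/\pi^2+o(1))L^2/\bar s\}\to0.$$
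In case (ii) we have $d\le s+B=n^{o(1)}$, so $L\sim\rho\log n$. ∎

The theorem limits any improvement of (1.1) under Assumption 3.

**Corollary 2.** *Take $s=d$, $M=2$ and $B=4^{1+\rho}$. If $\mathcal R_n\le K_d\,n^{-c}$ for some $c>0$ and all $n,d$, then $\liminf_{d\to\infty}d^{-1}\log K_d>0$.*

*Proof.* Otherwise, along a subsequence, choose $n$ with $\max(\sqrt d,\log K_d)\ll\log n\ll d$. The hypothesis gives $\mathcal R_n\le n^{-c+o(1)}$, whereas Theorem 1(ii) gives $\mathcal R_n=n^{-o(1)}$. ∎

**Remark 1** (The bias term). These results do not contradict (1.1). They show that its bias over rectangles cannot be replaced by the bias of the STDF, even with a factor $e^{o(d)}$ and another estimator. In large dimension, a second order assumption on rectangles is much stronger than the usual one.

**Remark 2** (Few charged faces). GSC also expect the number of charged faces to be small compared with $2^d$. When $s=O(\log^2n)$, the lower bounds persist with only $n^{O(1)}$ charged subsets of $[s]$. For $s=d\asymp\log^2n$ this is $e^{O(\sqrt d)}$.

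To see this, take $h$ with $L+1$ in place of $L$, and let $K=\lceil s^4e^{2L}\rceil$. Draw $K$ independent subsets of $[s]$ from $m_\pm/4$, completed by $\emptyset$, and give mass $4/K$ to each draw. By Hoeffding's inequality and a union bound, some outcome reproduces the mass of $[s]$ and all hitting sums on $[s]$ within $\zeta=4\sqrt{s/K}$. Multiply it by $2/(2+\zeta)$, and restore the margins by adding at most $2\zeta$ to each singleton. The hitting sums move by $O(s\zeta)=o(e^{-L})$, so the proof applies unchanged.

## 4. Application to Anomaly Detection

Beyond the threshold, the sparsest representation cannot be told from a diffuse one. The following result is proved in the Appendix.

**Theorem 2.** *Let $n\to\infty$ and $d\gg\log^2n$. There are laws $P_\pm\in\mathcal P(d,d,2,4^{1+\rho},\rho)$ with $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\to0$ such that:*

*(a) under $P_-$, one face carries a fraction $1-o(1)$ of the angular mass;*

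*(b) under $P_+$, for each fixed integer $c$, the $d^c$ heaviest faces together carry a fraction $o(1)$.*

A *normal profile* is a data-dependent collection $\widehat{\mathcal A}$ of faces. Its limiting false alarm rate is $\sum_{\alpha\notin\widehat{\mathcal A}}\mathcal M(\alpha)/\sum_\alpha\mathcal M(\alpha)$.

**Corollary 3.** *In the setting of Theorem 2, suppose that a profile has expected limiting false alarm rate at most $p$ over the whole class. Then, for every fixed $c$, we have $P_-^{\otimes n}(|\widehat{\mathcal A}|\le d^c)\le p+o(1)$.*

*Proof.* Under $P_+$, the rate is $1-o(1)$ on the event $\{|\widehat{\mathcal A}|\le d^c\}$. This event therefore has probability at most $p+o(1)$ under $P_+^{\otimes n}$, and hence under $P_-^{\otimes n}$. ∎

A uniformly valid procedure must thus retain superpolynomially many faces for a law under which one face would do.

## 5. Conclusion

Under the usual second order condition, the sparse representation of extremes is much harder to learn than the STDF. What limits it is the size of the charged faces, which must be $o(\log^2n)$. When that size lies between $\log n$ and $\log^2n$, no method improves on the exponent achieved by DAMEX. We have not determined the exponent for $s=O(\log n)$, nor the limit of the risk when $s/\log^2n$ tends to a positive constant.

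## Appendix A. Technical proofs

For $t=x+iy$ with $|y|<\pi/2$, write $z=\tanh^2t$, so that $1-z=\cosh^{-2}t$. We have
$$|\sinh t|^2=\sinh^2x+\sin^2y,\qquad|\cosh t|^2=\cosh^2x-\sin^2y.\tag{A.1}$$
In particular, $|z|\le1$ if and only if $|y|\le\pi/4$.

We also use the classical Fourier transform
$$\kappa(\omega):=\int_{\mathbb R}\frac{e^{i\omega t}}{\cosh^{2s}t}\,\mathrm dt=\frac{2^{2s-1}|\Gamma(s+i\omega/2)|^2}{\Gamma(2s)}=\kappa(0)\prod_{m\ge s}\Big(1+\frac{\omega^2}{4m^2}\Big)^{-1}.$$
Since $\cosh t\le e^{t^2/2}$ for real $t$ and $\sum_{m\ge s}m^{-2}\le1/(s-\frac12)$,
$$\kappa(\omega)\ge\sqrt{\pi/s}\ e^{-\omega^2/(4s-2)}.\tag{A.2}$$

### A.1. Proof of Proposition 1

Let $\xi=\frac4\pi(L+L^2/s+\log s)$, so that $\xi\sim4L/\pi$. Define
$$\psi(t)=\frac{\sqrt s\,e^{i\xi t}}{(1-i\sqrt s\,t)^2}=\sqrt s\int_0^\infty ue^{-u}e^{i(\xi+u\sqrt s)t}\,\mathrm du .$$
This function is analytic near the closed upper half-plane, and $\int|\psi(x+iy)|\,\mathrm dx\le\pi e^{-\xi y}$ for $y\ge0$. For $S\subset[s]$, put
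$$f(S)=\int_{\mathbb R}(1-z)^{|S|}z^{s-|S|}\,\psi(t)\,\mathrm dt .$$
This number is real, because $z$ is even and $\psi(-t)=\overline{\psi(t)}$ on $\mathbb R$. By Cauchy's theorem, the line of integration may be moved to $\operatorname{Im}t=y$ for any $y\in[0,\pi/4]$.

*Total variation.* Take $y=\xi/(4s)$, which tends to $0$. By (A.1),
$$|z|+|1-z|=\frac{\cosh^2x+\sin^2y}{\cosh^2x-\sin^2y}\le\frac{1+y^2}{1-y^2}\le e^{2y^2+y^4}.$$
The binomial theorem gives
$$\sum_S|f(S)|\le A_0:=\pi e^{-\xi y+2sy^2+sy^4}=\pi\exp\Big\{-(1+o(1))\frac{\xi^2}{8s}\Big\}.$$
For large $s$ we have $A_0\ge\pi e^{-\xi^2/(8s)}\ge\pi e^{-L^2/s}$.

*Hitting sums.* If $|\beta|=b$, then, the empty set being included in the sum,
$$\sum_{S:\,S\cap\beta=\emptyset}f(S)=\int z^b\psi(t)\,\mathrm dt=:g_b.$$
Moving the line to $y=\pi/4$ gives $|g_b|\le\pi e^{-\pi\xi/4}\le A_0e^{-L}/s$. For $b=0$ we may let $y\to\infty$, so $g_0=0$. The hitting sum of $f$ at $\beta$ is therefore $-g_b$. Define
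$$h(S)=\frac{f(S)+g_1\mathbf 1\{|S|=1\}}{2A_0},\qquad S\ne\emptyset .$$
Its hitting sum at $\beta$ is $(bg_1-g_b)/(2A_0)$. This vanishes for $b=1$ and is always at most $e^{-L}$ in absolute value. Also $\|h\|_1\le(A_0+s|g_1|)/(2A_0)\le1$.

*Top entry.* Use the integral form of $\psi$, restrict to $u\le1$, and apply (A.2):
$$f([s])=\sqrt s\int_0^\infty ue^{-u}\kappa(\xi+u\sqrt s)\,\mathrm du\ge\sqrt\pi\Big(1-\frac2e\Big)\exp\Big\{-\frac{(\xi+\sqrt s)^2}{4s-2}\Big\}.$$
Dividing by $2A_0$ gives $h([s])\ge\exp\{-(1+o(1))\xi^2/(8s)-O(\xi/\sqrt s)\}$. Finally, $\xi^2/8\sim2L^2/\pi^2$. ∎

### A.2. Proof of Proposition 2

Fix $\tau\in(0,1/4)$ and put
$$\xi=\frac{L}{\pi/4+1/\log(1/\tau)},\qquad\Lambda=\frac{\xi^2}{8s}.$$
Then $1\ll\Lambda\ll\xi\ll s$ and $\log s\ll\xi$. All estimates below hold for large $s$.

**Step 1: construction.** Let $\Xi$ have density $\kappa/(2\pi)$. By Fourier inversion and analytic continuation, $\mathbb E\cos(\Xi t)=\cosh^{-2s}t=(1-z)^s$ for $|\operatorname{Im}t|<\pi/2$. Define the truncation
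$$H(z)=\mathbb E\big[\cos(\Xi t)\mathbf 1\{|\Xi|\le\xi\}\big],\qquad t=\operatorname{artanh}\sqrt z .$$
The right-hand side is even and entire in $t$, so $H$ is analytic on $\mathbb C\setminus[1,\infty)$. On the unit disc, $|H|\le e^{\pi\xi/4}$. Its Taylor coefficients $c_b$ are real and obey the same bound. Set
$$q_0(S)=\sum_{\beta\subset[s]}c_{|\beta|}\binom s{|\beta|}^{-1}\mathbf 1\{S\cap\beta=\emptyset\},\qquad\text{so that}\quad\|q_0\|\le(s+1)e^{\pi\xi/4}.$$
With $j=s-|S|$, we have $q_0(S)=p(j):=\sum_{b\le j}c_b\binom jb/\binom sb$.

Let $w=z/(1-z)=\sinh^2t$. The condition $|z|\le1$ becomes $\operatorname{Re}w\ge-\frac12$. The function
$$G(w)=(1+w)^sH\Big(\frac w{1+w}\Big)$$
is analytic off $(-\infty,-1]$, and equals $\sum_bc_bw^b(1+w)^{s-b}$ near $0$. For $j\le s$, its coefficient of $w^j$ is
$$\sum_{b\le j}c_b\binom{s-b}{j-b}=\binom sjp(j).\tag{A.3}$$

**Step 2: bounds on $G$.** Let $y=|\operatorname{Im}t|$, $y_0=\xi/(2s)$ and
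$$A=2e^{-\xi y_0}\cos^{-2s}y_0=e^{-(2+o(1))\Lambda}.$$
We have $|\cos(\Xi t)|\le e^{y|\Xi|}$ and $\mathbb Ee^{y_0|\Xi|}\le2\cos^{-2s}y_0$. The inequality $y|\Xi|\le y_0|\Xi|+(y-y_0)\xi$ holds on $\{|\Xi|>\xi\}$ when $y\le y_0$, and on $\{|\Xi|\le\xi\}$ when $y\ge y_0$. Hence
$$|G(w)-1|\le Ae^{\xi y}|1+w|^s\ \ (y\le y_0),\qquad|G(w)|\le Ae^{\xi y}|1+w|^s\ \ (y\ge y_0).\tag{A.4}$$
In particular, $|p(0)-1|\le A$.

**Step 3: the range $1\le j\le(1-\tau)s$.** Put $r=j/(s-j)$ and $\sigma^2=j(s-j)/s$. Stirling's bounds give
$$\binom sjr^j\ge\frac{(1+r)^s}{3\sigma}.\tag{A.5}$$
We compute (A.3) by Cauchy's formula on the boundary of $\{|w|\le r,\ \operatorname{Re}w\ge-\frac12\}$. This contour consists of an arc and, if $r>\frac12$, a chord.

On the arc, write $w=re^{i\varphi}$ with $|\varphi|\le\pi$. Let $\lambda=|1+w|/(1+r)$ and $v=\sin y$. By (A.1), $\lambda=1-2v^2/(1+r)$. A direct computation gives $\lambda^2=1-4(\sigma^2/s)\sin^2(\varphi/2)$. Therefore
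$$\lambda^s\le e^{-2(s-j)v^2}\qquad\text{and}\qquad\lambda^s\le e^{-2\sigma^2\varphi^2/\pi^2}.$$
On the arc $y\le\pi/4$, so $y\le v+v^2$. Also $\xi\le2\tau(s-j)$. The first bound on $\lambda^s$ thus gives
$$e^{\xi y}\lambda^{(1-\tau)s}\le e^{\xi v-2(1-2\tau)(s-j)v^2}\le D_j:=\exp\Big\{\frac{\xi^2}{8(1-2\tau)(s-j)}\Big\}.$$
Apply the second bound to the remaining factor $\lambda^{\tau s}$, and use (A.5). The term $Ae^{\xi y}|1+w|^s$ of (A.4) then contributes to $|p(j)|$ at most
$$\frac{3\sigma AD_j}{2\pi}\int_{\mathbb R}e^{-2\tau\sigma^2\varphi^2/\pi^2}\,\mathrm d\varphi\le\frac{2AD_j}{\sqrt\tau}.$$

If $r\le\sin^2y_0$, there is no chord, and $y\le y_0$ on the circle by (A.1). We integrate $G-1$, which has the same coefficient of $w^j$ as $G$, and there is no other contribution.

If $r>\sin^2y_0$, we integrate $G$, using $|G|\le1+Ae^{\xi y}|1+w|^s$ on the arc. The term $1$ contributes at most $3\sigma(1-j/s)^s\le3\sqrt j\,e^{-j}$. This is at most $e^{-\Lambda}$, because $j=sr/(1+r)\ge(2+o(1))\Lambda$.

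The chord, if present, has length at most $2r$. On it, $|1+w|=|w|\le r$ and $|H|\le e^{\pi\xi/4}$, so $|G(w)w^{-j-1}|\le e^{\pi\xi/4}r^{s-j-1}$. By (A.5), it contributes at most
$$\sigma e^{\pi\xi/4}(j/s)^s\le\sqrt s\,e^{\pi\xi/4-\tau s}\le e^{-\Lambda}.$$
In all cases,
$$|p(j)|\le2\tau^{-1/2}AD_j+2e^{-\Lambda},\qquad\log D_j\le\frac\Lambda{1-2\tau}+\frac{2\Lambda}\tau\,\frac js.\tag{A.6}$$

**Step 4: damping.** Let $\nu=\lceil\xi/\log(1/\tau)\rceil$ and $q(S)=q_0(S)(|S|/s)^\nu$. The function $|S|/s=1-s^{-1}\sum_i\mathbf 1\{i\notin S\}$ has weight $2$. Hence
$$\|q\|\le(s+1)e^{\pi\xi/4}2^\nu\le e^L.$$
For $j>(1-\tau)s$, we have $|q(S)|\le\|q_0\|\tau^\nu\le(s+1)e^{-(1-\pi/4)\xi}\le e^{-\Lambda}$.

For $1\le j\le(1-\tau)s$, the damping factor is at most $e^{-\nu j/s}$. Since $\nu\ge2\Lambda/\tau$, it cancels the last term of $\log D_j$ in (A.6). Together with $|q([s])-1|\le A$, this gives
$$\mathcal E(s,L)\le\exp\Big\{-\Big(2-\frac1{1-2\tau}+o(1)\Big)\Lambda\Big\}.$$
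As $\tau\to0$, we have $2-1/(1-2\tau)\to1$ and $\Lambda s/L^2\to2/\pi^2$. ∎

### A.3. Proof of Lemma 2

(a) Let $\mathcal M'$ be the estimator computed with $\mathbf V_i$ in place of $\widehat{\mathbf V}_i$. Fix $j$. The sets $\{i:\widehat V_i^j\ge n/k\}$ and $\{i:V_i^j\ge n/k\}$ are nested. The first has size $k$, and the size of the second is binomial with mean $k$. Their symmetric difference thus has expected size at most $\sqrt k$. At the threshold $\epsilon n/k$, the same argument gives $\sqrt{k/\epsilon}+1$.

An observation outside these $2d$ symmetric differences is classified identically by both estimators. So $\mathbb E\|\widehat{\mathcal M}-\mathcal M'\|_\infty\le3d/\sqrt{\epsilon k}$. Finally,
$$\mathbb E\|\mathcal M'-N\|_\infty^2\le\sum_\alpha\operatorname{Var}\mathcal M'(\alpha)\le\frac1k\sum_\alpha N(\alpha)\le\frac dk .$$

(b) A point with $\|\mathbf v\|_\infty\ge1$ and support $\alpha$ belongs to $R_S^\epsilon$ for some $S\subset\alpha$. This gives the second claim. If $S\ne\alpha$, the angle of the point has a coordinate in $(0,\epsilon]$. Such points have $\mu$-measure at most $\sum_{2\le|\alpha|\le s}M_\alpha|\alpha|^2\epsilon\le Ms^2\epsilon$, which gives the first claim.

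(c) It suffices to take $q=\mathbf 1\{\cdot\cap\beta=\emptyset\}$. Let $\mathbf x$ and $\mathbf x'$ both equal $1/\epsilon$ on $\beta$. Off $\beta$, let $\mathbf x$ equal $1$ and $\mathbf x'$ equal $0$. With $t=k/n$,
$$\langle N,q\rangle=t^{-1}\big(\tilde F(t\mathbf x)-\tilde F(t\mathbf x')\big),\qquad\langle N^*,q\rangle=l(\mathbf x)-l(\mathbf x').$$
Apply Assumption 3 to each term. ∎

### A.4. Proof of Lemma 3

The indicator $\mathbf 1\{S\subset\alpha\}$ has weight $1$ and $|S\cap\gamma|/|\gamma|$ has weight $2$, so $\|u\|\le2$.

Let $S\subset\alpha$ with $\mathcal M(S)>0$. Then $|S|\le|\gamma|$. Put $b=|S\cap\gamma|$, and consider the subset of $\Omega_S$ where $\sum_{j\in\gamma}\theta_j<b/4$. It is empty if $|S|=1$, in which case we set $M_S=0$. Otherwise, by Hoeffding's inequality, it has volume at most $e^{-b/8}$ in each of the $|S|$ cubes, since a coordinate fixed at $1$ only increases the sum. Hence
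$$b\,\mathcal M(S)\le4\int_{\Omega_S}\sum_{j\in\gamma}\theta_j\,\mathrm d\Phi+|\gamma|\,M_S\,b\,e^{-b/8}.$$
Sum over $S$, divide by $|\gamma|$, and use $\int\theta_j\,\mathrm d\Phi=1$ and $be^{-b/8}\le3$. ∎

### A.5. Proof of Theorem 2

For $\xi>0$, let $T$ have the Fejér density $(1-\cos\xi t)/(\pi\xi t^2)$. Given $T$, delete each index of $[d]$ independently with probability $\tanh^2T$. Let $Q_\xi$ be the law of the remaining set $S$. For $|\beta|=b\ge1$,
$$\xi\,Q_\xi(S\cap\beta=\emptyset)=\frac1\pi\int\frac{z^b}{t^2}\,\mathrm dt-\frac1\pi\int\frac{z^b}{t^2}e^{i\xi t}\,\mathrm dt.\tag{A.7}$$
The first term does not depend on $\xi$. In the second, the singularity at $0$ is removable. Moving the line to $\operatorname{Im}t=\pi/4$ bounds that term by $(4/\pi)e^{-\pi\xi/4}$ in absolute value.

Take $\xi=2\rho\log n$ and $\xi'=(\xi\sqrt d)^{1/2}$, so that $\xi\ll\xi'\ll\sqrt d$. Put
$$Q_-=\Big(1-\frac\xi{\xi'}\Big)\delta_{[d]}+\frac\xi{\xi'}\,Q_\xi,\qquad Q_+=Q_{\xi'} .$$
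By (A.7), $\|Q_+-Q_-\|_*=O(n^{-\pi\rho/2})$. In particular, the probabilities $p_\pm=Q_\pm(1\in S)$ differ by $O(n^{-\pi\rho/2})$, and both tend to $1$.

For large $n$, the vectors $m_\pm=2Q_\pm/p_\pm$ therefore satisfy the hypotheses of Lemma 1 with $a=4$ and $r_0=1/(n\log n)$. The resulting laws belong to the stated class, and $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le8/\log n$. Claim (a) follows from $Q_-([d])\to1$ and Lemma 1(a).

Under $Q_+$, the variable $\xi'T$ has a fixed continuous law. So $T\to0$ and $dT^2\to\infty$ in probability. The number $J$ of deleted indices then satisfies $c<J\le d/2$ with probability tending to one. By exchangeability, each set with $J$ in this range has probability at most $1/\binom d{c+1}$.

Any $d^c$ sets thus have total probability at most $o(1)+d^c/\binom d{c+1}=o(1)$. Since $\mathcal M_+\le4Q_+$ and the total angular mass is at least $1$, claim (b) follows. ∎
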